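# The VC-Dimension of Unbounded Scenes Generated by Overlapping Cell Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In the learning-theoretic model of object search of Andreopoulos and Tsotsos, a scene is stitched together from local pieces taken from a class of known VC-dimension. We ask which VC-dimensions the stitched scenes can have when the pieces overlap. We consider scenes that fill a 2D or 3D lattice of cells and are observed in a cube of side N. We prove that a nondecreasing subadditive function of N is the growth rate of such a VC-dimension, up to constant factors, if and only if it is within constant factors of a function computable from above. Local classes of VC-dimension one suffice, if the number of features per cell is unrestricted. We also prove that finiteness of the VC-dimension is Σ₃-complete, and that the existence of a scene is undecidable even when the VC-dimension is promised to be below an absolute constant.

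**Keywords** Scene representation · VC-dimension · Visual search · Shifts of finite type · Domino problem

## 1 Introduction

A vision system models the world a small region at a time. Its description of a scene therefore has two levels of complexity:

- *Local*: the VC-dimension of the patterns allowed in one cell's search space.
- *Global*: the VC-dimension of the scenes in which every cell's search space shows an allowed pattern.

The second quantity governs the number of samples needed to learn a scene. Andreopoulos and Tsotsos (2013, Lemma 6) bound it by a constant times the number of cells times the first. They attain this bound with disjoint search spaces, and observe that overlaps may lower it. We ask what it can be lowered to.

Overlapping constraints on a lattice have a long history under the name of shifts of finite type. Berger (1966) proved that their satisfiability is undecidable. Kari and Moutot (2019) restored decidability in the plane when at most nm patterns of size n×m are allowed. Hochman and Meyerovitch (2010) identified the possible entropies with the nonnegative reals computable from above, and their theorem is the model for ours. Meyerovitch (2011) and Gangloff and Sablik (2017) characterized growth exponents of pattern counts at zero entropy. Pattern counts, however, determine the VC-dimension only to within a factor of log N, so they cannot separate bounded from logarithmic growth. The bounded case corresponds to the null systems of topological dynamics (Kerr and Li 2007).

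We determine the possible growth to within a constant factor, for all nondecreasing subadditive rates. We then extend Berger's theorem to systems of uniformly bounded VC-dimension. Finally, Calvert (2015) showed that finiteness of the VC-dimension is Σ₃-complete for concept classes presented by programs. We show that finite lists of local patterns are already as hard.

Two ingredients are borrowed. Enforcing p-adic structure along lines goes back to Aanderaa and Lewis (1974). Greenfeld and Tao (2023, 2024) enforce last nonzero digits by a "Sudoku" rule, and index a tiling by valuations at two primes. We give a self-contained variant of their device. What is added here is a way to release a prescribed number of free bits at each scale, and a proof that the machinery contributes only a constant factor to the VC-dimension.

Section 2 describes the argument informally, and Sect. 3 states the growth theorem. Section 4 treats the decision problems. Sections 5 and 6 discuss limitations and conclude. The construction and its analysis are in Appendices A and B.

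## 2 Overview

How could fixed local rules produce a growth rate such as log log N? The rules must compute when to release more freedom. But the computation is written in the scene, where a sensor can sample it. Its translates alone might shatter more features than we intend.

We avoid this by storing the computation in valuations. After an unknown shift, each column of the plane has an index (k, l, t), its order of divisibility by 7, 11 and 13. Local rules can compare the index of a column with that of a row where the two cross. They can therefore make all columns consult one three-dimensional table. Changing the shift rearranges the indices of d sampled columns in only polynomially many essentially different ways.

The coordinate t is the time of a counter machine. The coordinates k and l hold the graph of a nondecreasing function r(l), which the machine bounds from above. Each column also carries a data bit. At a level l where r increases, the data consist of about 7^{r(l)} free bits, repeated periodically and spaced about 11^l apart. At the other levels the data vanish. By bounding r, the machine controls how many free bits fit in a region of any given size.

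## 3 Problem Formalization

We write ℕ = {0, 1, …} and [N] = {0, …, N−1}. The bit ⟦E⟧ is 1 when the statement E holds, and 0 otherwise. The dimension ν is 2 or 3.

### 3.1 Generating Scenes from Overlapping Cell Search Spaces

The cells form the lattice ℤ^ν. Each has the same finite set G of features, which accounts for basis features, scales and positions within the cell. All features are visible.

**Definition 1** (Scene Representation) A scene representation of width w is a set M of maps [w]^ν × G → {0,1}. Its *local VC-dimension* is its VC-dimension as a concept class. It *generates* a scene μ: ℤ^ν × G → {0,1} if every cube of w^ν cells in μ shows a member of M.

**Definition 2** (Scene VC-Dimension) V_M(N) is the VC-dimension of the generated scenes restricted to [N]^ν × G. It is 0 if there are no such scenes.

This is the target scene generator of Andreopoulos and Tsotsos (2013, Definition 36) for an unbounded target map. By compactness, a pattern that does not extend to the whole lattice fails to extend to some finite cube. Thus V_M(N) is also the VC-dimension of the central N-cube in every sufficiently large cubic target map.

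**Definition 3** (Computable from Above) An integer-valued function u is computable from above if the set {(N, j): u(N) < j} is computably enumerable.

Enlarging the target map can only lower the VC-dimension of its central cube. Hence V_M is computable from above, uniformly in M.

### 3.2 Representing Local Rules with VC-Dimension One

A *block system* consists of a finite alphabet Σ and a set B of allowed blocks {0,1}^ν → Σ. A colouring of ℤ^ν is *valid* if all its blocks are allowed. A *test based at z* asks whether the symbol at z, or the block on z + {0,1}^ν, equals a specified one. Let **1** = (1, …, 1).

**Lemma 1** (Local Encoding) *From a block system one can compute a representation M of width 2 and local VC-dimension at most one, with G = Σ ⊔ B, whose scenes are exactly the translates of the following. Take a valid colouring. For each z, make its symbol at z present in cell 2z, and its block at z present in cell 2z + **1**. Make all other features absent.*

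*Proof* For each θ ∈ B and e ∈ {0,1}^ν, put in M the pattern with exactly two present features: θ(e) in cell e, and θ in cell **1** − e. The scenes described are generated by M.

Conversely, in a generated scene every diagonal neighbour of a block feature holds a symbol feature, and vice versa. The two kinds therefore occupy opposite cosets of 2ℤ^ν. This accounts for both features in every window, so there are no others. The patterns in M make the blocks agree with the symbols.

A shattered pair of features must be present together in some member of M. One of the two is then a block feature in a specified cell. It occurs in no other member, so it never occurs without its partner, a contradiction. □

For each of the 2^ν choices of coset, a feature in an N-cube is either always absent or is a test based in a cube of side N.

### 3.3 The Growth of the Scene VC-Dimension

A *machine* is a deterministic finite control with counters c₁, …, c₄, initially zero. The current state changes each counter by at most one, stopping at zero. The next state depends on the current state and on which counters are zero. In designated states the machine outputs (c₁, c₂). Two counters can simulate a Turing machine (Minsky 1967), which can drive the other two. So any computably enumerable set of pairs is the output set of a nonhalting machine, obtainable effectively.

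**Definition 4** (Admissible Profile) A profile is a nondecreasing r: ℕ → ℕ ∪ {∞} with r(0) = 0. It is admissible for a machine if r(l) ≤ k whenever the machine outputs (k, l′) and l < l′. The *step profile* r_{L,R} equals 0 for l < L and R for l ≥ L.

**Lemma 2** (Programmable Planar Systems) *From a machine one can compute a planar block system with the following properties, where C is an absolute constant.*

*(a) A valid colouring exists if and only if the machine never halts. In that case at least two symbols are possible at each point.*

*(b) Suppose that the machine never halts, L, R ≥ 1, and r_{L,R} is admissible. Let J = min(7^R, ⌊N/(2·11^{L+1})⌋). Then there are J points in a row, at mutual distances below N/2, on which the valid colourings show at least 2^J patterns.*

*(c) Suppose that L, R ∈ ℕ and that every admissible profile satisfies r(l) ≤ R for all l < L. Put E = 7^R + N/11^L. Then any d tests based in a square of side N have at most 2^{d/4+CE} outcome vectors over all valid colourings.*

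*Proof* See Sects. A.2–A.4 for (a) and (b), and Appendix B for (c). □

For ν = 3 we stack valid planes, either requiring them to be *equal* or leaving them *independent*. We then apply Lemma 1. Each feature involves at most two planar tests, and an N-cube involves at most N + 1 planes. If d features are shattered, part (c) gives 2^d ≤ 8·2^{d/2+CE}, with C(N+1)E replacing CE for independent planes. Hence

V_M(N) ≤ 2CE + 6 for ν = 2 or equal planes,  (1)

V_M(N) ≤ 2C(N+1)E + 6 for independent planes.  (2)

**Theorem 1** (Characterization of Subadditive Growth Rates) *Let f map the positive integers to themselves, be nondecreasing, and satisfy f(N+N′) ≤ f(N) + f(N′). For ν = 2 and for ν = 3, the following are equivalent.*

1. *Some scene representation has V_M(N) = Θ(f(N)).*
2. *Some scene representation of width 2 and local VC-dimension one has V_M(N) = Θ(f(N)).*
3. *f = Θ(u) for a function u that is computable from above.*

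*For ν = 3, the equivalence also holds with Θ(N f(N)) in statements 1 and 2. The implied constants may depend on f and M.*

*Proof* See Appendix A. □

The rates 1, log\* N, log log N, √N and N/log N therefore all occur. In particular, there is no gap above bounded VC-dimension.

## 4 On Deciding Whether Scenes Are Learnable

The generated scenes are PAC-learnable with a sample size independent of the search region exactly when sup_N V_M(N) is finite. One might hope that such simple scenes are also easy to reason about.

**Theorem 2** (Existence Is Undecidable at Bounded VC-Dimension) *There is an absolute constant d₀ for which the following problem is undecidable, for ν = 2 and for ν = 3. Given a representation M of width 2 and local VC-dimension at most one, with the promise that sup_N V_M(N) ≤ d₀, decide whether M generates a scene.*

*Proof* Given a Turing machine, build a machine that simulates it, halts if it halts, and meanwhile outputs (0,1), (0,2), …. Apply Lemmas 2 and 1, with equal planes if ν = 3.

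If the Turing machine halts, there is no scene and V_M = 0. Otherwise scenes exist, and the only admissible profile is zero. Taking R = 0 and 11^L ≥ N in (1) gives V_M(N) ≤ 4C + 6 for every N. □

The promise is itself harder to verify than halting.

**Theorem 3** (Complexity of Size-Independent Learnability) *For ν = 2 and for ν = 3, the set of representations with sup_N V_M(N) < ∞ is Σ₃-complete. This remains true for width 2 and local VC-dimension one.*

*Proof* The property reads ∃d ∀N (V_M(N) < d), and the inner relation is computably enumerable. So the property is Σ₃.

For hardness, let W be a computably enumerable set, and put

f(N) = 1 + |{j ∈ ℕ: 2^j ≤ N, j ∉ W}|.

This function is nondecreasing and is computable from above, uniformly in an index for W. It is subadditive because f ≥ 1 and f(2N) ≤ f(N) + 1. Section A.1 effectively produces M with V_M = Θ(f). This is bounded exactly when W is cofinite, which is a Σ₃-complete property (Soare 1987). □

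## 5 Discussion

### 5.1 What Does the Local VC-Dimension Predict?

With disjoint search spaces, the local VC-dimension fixes the order of growth of the global one. With overlaps, the single local value one is compatible with every rate in Theorem 1. The cost of learning a whole scene then depends on how the pieces fit together. Our encoding uses many features per cell, and we make no claim for a fixed small G.

### 5.2 What Happens at the Boundary?

Our upper bounds concern scenes that continue beyond the region searched. A finite target map also admits patterns that cannot be continued. Our lower bounds apply to that larger class, but we do not claim the upper bounds for it. We have also not characterized irregular rates or rates strictly between N^{ν−1} and N^ν, and we have not optimized d₀.

## 6 Conclusions

For unbounded scenes in two and three dimensions, computability from above is the only restriction on nondecreasing subadditive growth of the VC-dimension, up to constant factors. No algorithm decides whether a scene representation permits learning at a size-independent sample cost. Even when that cost is known to be bounded by a fixed constant, no algorithm decides whether the representation describes any scene.

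## Appendix A: Proof of Theorem 1 Using Valuations at Three Primes

### A.1 Overview

We first deduce the theorem from Lemma 2, and then construct the system of that lemma.

Statement 2 implies statement 1. Statement 1 implies statement 3 with u = V_M + 1, or with u(N) = ⌈(V_M(N)+1)/N⌉ for the rate N f(N).

Assume statement 3. After scaling u and changing finitely many values, we have f ≤ u ≤ Af for a constant A. Take a nonhalting machine that outputs exactly the pairs (k, l+1) with

u(7^{k+1}11^l) < 7^{k+1}.

Apply Lemmas 2 and 1, using independent planes for the rate N f(N). Fix N and put F = f(N).

*Upper bound.* Let r be admissible and k < r(l). Then (k, l+1) is not output. Since f(N′) ≤ ⌈N′/N⌉F for every N′,

7^{k+1} ≤ A f(7^{k+1}11^l) ≤ AF(1 + 7^{k+1}11^l/N).

If 11^l ≤ N/(2AF), this gives 7^{k+1} ≤ 2AF. Let L ∈ ℕ be least with 11^L > N/(2AF), and let R = ⌊log₇(2AF)⌋. The hypothesis of Lemma 2(c) holds with E ≤ 4AF. Now use (1) or (2).

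*Lower bound.* Suppose F ≥ 7. Let R = ⌊log₇ F⌋, and let L ≥ 1 be least with 7^R 11^L ≥ N. For k < R and l ≥ L, monotonicity and subadditivity give

7^R ≤ F ≤ f(7^R 11^L) ≤ 7^{R−k−1} f(7^{k+1}11^l) ≤ 7^{R−k−1} u(7^{k+1}11^l).

No such pair (k, l+1) is output, so r_{L,R} is admissible.

If L ≥ 2, minimality gives N/(2·11^{L+1}) > 7^R/242. If L = 1, this quantity is N/242 ≥ F/(242 f(1)). So Lemma 2(b) gives J = Ω(F) points showing at least 2^J patterns. When F < 7, or when that lemma gives J = 0, we take J = 1 from Lemma 2(a) instead.

The corresponding J|Σ| symbol features fit in an N-cube. Write V = V_M(N) and ε = 1/(2|Σ|). A class of VC-dimension at most V has at most ∑_{i≤V} binom(n, i) patterns on n points (Sauer 1972). Hence

2^J ≤ ∑_{i≤V} binom(J|Σ|, i) ≤ ε^{−V}(1+ε)^{J|Σ|} ≤ (2|Σ|)^V exp(J/2).

Since ln 2 > 1/2, we get V = Ω(J). With independent planes, the same argument applies to J⌈N/2⌉ points and gives V = Ω(NF). Finally, M has more than one member, so its local VC-dimension is exactly one. □

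### A.2 Enforcing p-adic Digits with Local Rules

Our colourings are superpositions of *layers*. Fix a prime p ≥ 7. For a nonzero p-adic integer X, let v_p(X) be its valuation and let φ(X) = X/p^{v_p(X)} mod p. Set v_p(0) = ∞. Consider the pairwise nonproportional linear forms

A_i = x + piy,  B_i = y + pix  (0 ≤ i ≤ p),  x + y,  x − y.

Each form λ has a *digit layer* with symbols in 𝔽_p∖{0}, required to be constant along each line λ = m. A *residue layer* holds z + ω mod p at the point z, for some ω; it is enforced by increments between neighbours. Wherever λ is nonzero on this residue, the digit layer of λ must show that value.

At a given point, call the digits a_i, b_i, g₊, g₋, and put a = a₀ and b = b₀. Write s ≐ s′ for "s = s′ or s′ = 0 in 𝔽_p". We require one of three cases at each point:

- (>) g_± = ±b, and for some h we have a_i ≐ h + ib for all i.
- (<) g_± = a, and for some h we have b_i ≐ h + ia for all i.
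- (=) a_i = a and b_i = b for all i, and g_± ≐ a ± b.

The cases can be recognized from partial information:

- If g_± = ±b, the case is (>). Indeed g₊ ≠ g₋ excludes (<). Also, one of a ± b is nonzero, and it differs from the corresponding ±b, which excludes (=).
- If g₊ = g₋ = a, the case is (<), by the same reasoning.
- If both sequences (a_i) and (b_i) are constant, the case is (=).

In particular the cases are exclusive. The value h is unique, since two candidates would give different nonzero values at some i. Define the *gap* γ_p to be 0 in case (=), 1 in case (>) with h ≠ 0, and −1 in case (<) with h ≠ 0. Otherwise it is undefined.

Given an offset ω ∈ ℤ_p², call z *p-regular* if no form vanishes at z + ω.

**Lemma 3** (Digit Structure) *Every colouring obeying these rules has an offset ω ∈ ℤ_p², consistent with its residue layer, such that layer λ shows φ(λ(z+ω)) whenever λ(z+ω) ≠ 0. Conversely, this formula obeys the rules if all points are p-regular.*

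*At a p-regular point with z + ω = (X, Y), the gap equals v_p(X) − v_p(Y) if this lies in {−1, 0, 1}, and is undefined otherwise.*

*Proof* If v_p(X) > v_p(Y), the true digits satisfy (>), with h the digit of X in position v_p(Y) + 1. The opposite inequality gives (<), and equality gives (=). This proves the converse, and it reduces the claim about gaps to the first claim.

For the first claim, we show by induction on s that some integer offset makes the formula correct for all values of valuation below s. The residue layer gives s = 1. Assume the claim for s, and translate so that the offset is zero.

*Step 1: a constraint on the layers A_i.* Let ψ_i(m) be the digit on the line A_i = p^s m. Consider a point (p^s x, p^{s−1}y) with p ∤ y. By the induction hypothesis, b = y mod p and g_± = ±b there. So case (>) holds, and there is κ(x,y) ∈ 𝔽_p with

ψ_i(x + iy) ≐ x + iy + κ(x,y)  (0 ≤ i ≤ p).  (3)

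*Step 2: κ is constant.* Suppose that κ = κ(x,y) differs from κ′ = κ(x′,y′). All congruences here are modulo p. We may assume that y ≡ y′ and x ≡ x′ + y′ do not both hold. Otherwise we exchange the two pairs; both orders cannot fail, since 2y ≢ 0.

Choose i ∈ [p] so that m = x + iy and m′ = x′ + (i+1)y′ are incongruent and neither is congruent to −κ or −κ′. At most five values of i are excluded. By (3),

ψ_i(m) = m + κ and ψ_{i+1}(m′) = m′ + κ′.

Now put y″ = m′ − m and x″ = m − iy″. Applying (3) to this pair at i and at i + 1 gives

κ(x″,y″) ∈ {κ, −m} ∩ {κ′, −m′}.

This intersection is empty, a contradiction.

Every (i, m) occurs in (3), by taking y = 1. Hence ψ_i(m) ≐ m + κ_A for a single constant κ_A. Case (<) gives a constant κ_B for the layers B_i in the same way. The offset p^s(κ_A, κ_B) makes all layers A_i and B_i correct at valuation s, and does not affect lower valuations. Translate again so that the offset is zero.

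*Step 3: the diagonal layers.* A line x ± y = m with v_p(m) = s contains a point with v_p(x) = v_p(y) = s: one of x = p^s and x = 2p^s works. At that point all a_i equal φ(x) and all b_i equal φ(y). So case (=) holds, and g_± = φ(x) ± φ(y) = φ(m).

This completes the induction. Successive offsets agree modulo p^s, and their p-adic limit is ω. □

On a line of one of the forms on which that form's p-adic value is nonzero, all but finitely many points are p-regular. This is because each other form is injective along the line.

### A.3 Storing a Table in the Rows and Columns

Superpose the systems for p = 7, 11, 13, with offsets (α_p, β_p). The *index* of column x is

(v₇(x+α₇), v₁₁(x+α₁₁), v₁₃(x+α₁₃)).

The index of a row is defined likewise, using the β_p. At most three columns and three rows have an infinite coordinate. By the Chinese remainder theorem, each index in ℕ³ belongs to infinitely many columns and rows.

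A *table* is a map from ℕ³ to a finite alphabet. A *table rule* constrains pairs of entries whose indices differ by a vector in {−1,0,1}³. It may depend on that vector and on which coordinates of the two indices are zero.

Given table rules, add a layer that is constant on columns and a layer that is constant on rows, both over the table alphabet. Where all three gaps are defined, require the two symbols to obey the rule for the difference (γ₇, γ₁₁, γ₁₃). The residue layers tell which coordinates are zero. Where all three gaps are 0, also require the two symbols to be equal.

**Lemma 4** (Table Structure) *In every colouring obeying these rules, there is a table T obeying the table rules such that each row and column of finite index ι carries T(ι). Conversely, every such table gives a colouring, for any offsets that make all points regular for all three primes.*

*Proof* Take two columns of the same finite index. Some row of that index meets both in points that are regular for all three primes, so the columns carry equal symbols. This defines T. Each row of finite index meets a column of the same index in such a point, and so agrees with T. Any two neighbouring indices are realized by a column and a row meeting in such a point, which enforces the table rules. The converse follows from Lemma 3. □

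Offsets making all points regular exist: take 1, α_p, β_p linearly independent over ℚ.

### A.4 Adding the Machine and the Data

The table entry at (k, l, t) has two parts.

The *machine part* holds the state at time t and the bits ⟦k < c_j(t)⟧ and ⟦l < c_j(t)⟧ for j = 1, …, 4. The following table rules enforce this.

- At t = 0 the state is initial and all bits are zero.
- The state does not depend on k or l, and its successor is determined from the bits at k = 0.
- An increment copies the bit at (k, t) to (k+1, t+1) and puts 1 at (0, t+1). A decrement copies the bit at (k+1, t) to (k, t+1). An unchanged counter keeps its bits. The same rules apply along l.
- Halting states are forbidden.

This part has exactly one solution if the machine never halts, and none otherwise.

The *profile part* holds bits σ(k,l) and τ(l), required not to depend on the omitted coordinates. Its rules are as follows.

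- σ is nonincreasing in k, and σ(k,0) = τ(0) = 0.
- If τ(l+1) = 0, then σ(k,l+1) = σ(k,l).
- If τ(l+1) = 1, then σ(0,l+1) = 1 and σ(k+1,l+1) ≥ σ(k,l).
- In an output state, σ(k,l) = 0 whenever k ≥ c₁ and l < c₂.

These rules imply that σ(k,l) = ⟦k < r(l)⟧ for an admissible profile r. Wherever r(l) is finite, τ(l) = ⟦r(l) > r(l−1)⟧, with the convention r(−1) = 0. For a nonhalting machine, every finite-valued admissible profile gives a solution.

Finally, add two binary *data layers*. The layer D is constant on columns, and D′ is constant on the lines x + 11y = m. They obey one rule:

> Where γ₁₁ = 0 and the row's entry has σ = 0, we require D = D′. If that entry also has τ = 0, we require D = D′ = 0.

The *level* of a line is the 11-adic valuation of its form's value, offset included.

**Lemma 5** (Data Structure) *Suppose that l and r(l) are finite. In each data layer, two lines m, m′ of level l carry equal bits if m ≡ m′ modulo 7^{r(l)}11^{l+2}. If τ(l) = 0, all lines of level l carry zero.*

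*Proof* Call a row *suitable* if it has a finite index (k, l, t) with k ≥ r(l). There are infinitely many suitable rows. A data line of level l meets a suitable row at a point with v₁₁(X) = v₁₁(Y) = l. The data rule therefore applies at all but finitely many of these crossings. This proves the last claim.

Let x, x′ be congruent columns of level l. For a suitable y, put y′ = y + (x−x′)/11. Then y′ ≡ y modulo 7^{r(l)}11^{l+1}, so y′ is also suitable, with at most three exceptions. Choose y so that the rule applies at both (x, y) and (x′, y′). These points lie on one line of D′, so D(x) = D(x′).

For congruent lines m, m′ of D′, choose a suitable y for which the rule applies at both crossings. Then D′(m) = D(m−11y) = D(m′−11y) = D′(m′). □

All our rules have range at most 13². Replace the symbol at z by the pattern on z + [170]², and allow the blocks that overlap consistently and obey the rules. This gives the block system of Lemma 2.

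*Proof of Lemma 2(a, b)* If the machine halts, Lemma 4 rules out a colouring. Otherwise, use offsets making all points regular, the zero profile and zero data. Translating this colouring changes the residue at any given point. This proves (a).

For (b), use the profile r_{L,R} and any function Φ: ℤ/7^Rℤ → {0,1}. In both data layers, give each line of level L the value of Φ at its 7-adic value modulo 7^R. Give all other lines zero.

Where the data rule applies, X and X + 11Y have the same level as the row. If that level is L, then τ = 1 and v₇(Y) ≥ R, so D = D′. At other levels both bits are zero. The colouring is therefore valid.

Take a column x₀ of level L. The columns x₀ + j·11^{L+1}, for 0 ≤ j < J, have level L and are distinct modulo 7^R. As Φ varies, they show all 2^J data patterns. □

## Appendix B: The Effects of the Unknown Offsets on the Number of Outcomes

We prove Lemma 2(c). The underlying observation, that translates of valuation patterns are organized by a tree, is familiar from the model theory of valuations (see Alouf and d'Elbée 2019). All implied constants below are absolute. In particular, they do not depend on the number of machine states.

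Treat the machine and profile parts as separate layers. There are O(1) layers, and each test is a conjunction of O(1) tests on single layers. It suffices to show that n = O(d) tests on one layer have at most

(n+1)^{O(R+1)} · 2^{O(E)}  (4)

outcome vectors. Indeed, for d ≥ 1 the logarithm of the product over all layers is then

O((R+1)√d + E) ≤ d/4 + O((R+1)² + E) = d/4 + O(E),

because (R+1)² ≤ 7^R ≤ E.

A residue layer has only p² possible colourings. For any other layer, test i asks whether a line m_i carries a specified symbol. The integers m_i lie in an interval of length O(N). The p-adic value of that line is m_i + ξ_p, where ξ_p depends on the colouring.

For each prime, choose a *pivot* m\* among the m_i maximizing v_p(m_i + ξ_p), and call this maximum the *depth* δ_p. The ultrametric inequality and maximality give

v_p(m_i + ξ_p) = min(δ_p, v_p(m_i − m\*)).  (5)

Fix the three pivots. Also fix how δ_p and δ_p + 2 compare with L and with every v_p(m_i − m_j), including the value ∞. There are (n+1)^{O(1)} choices. Each valuation in (5) is now either a known number or the depth.

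Only pivot lines can have an infinite valuation. The outcomes on the pivot lines have at most (n+1)³ possibilities, since each line's symbol is one of those tested or none of them. We fix these outcomes and consider the remaining lines.

*Digit layers.* Fix the pivot's digit φ\*. By Lemma 3, the digit on line m_i is φ(m_i − m\*), φ(m_i − m\*) + φ\* or φ\*, according as v_p(m_i − m\*) is less than, equal to or greater than δ_p. The middle sum is nonzero by maximality. All outcomes are determined.

*Machine layers.* The machine's run is the same in every colouring, so its configuration is known at each known time. The unknown numbers that enter the tested bits are δ₇, δ₁₁ and the four counter values at time δ₁₃; an infinite depth enters none of them.

Fix the order of these six numbers relative to each other and to the O(n) known indices and counter values. Also fix which tested state, if any, occurs at time δ₁₃. These (n+1)^{O(1)} choices determine all outcomes.

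*Profile and data layers.* We know which tested lines have level at least L. They are congruent modulo 11^L, so there are O(N/11^L + 1) of them. Each has at most four possible symbols, which contributes a factor 2^{O(E)}.

The other lines have distinct levels l₁ < l₂ < ⋯ below L, and we know which lines belong to each. The sequence

r(l₁−1) ≤ r(l₁) ≤ r(l₂−1) ≤ r(l₂) ≤ ⋯

has at most 2n terms, all in {0, …, R}. It has at most (2n+1)^R possibilities, and we fix one. This determines τ on these lines. Fixing min(δ₇, R) then determines σ, by (5). This proves (4) for the profile layers.

For a data layer, the information already fixed determines which lines of a common level l are congruent modulo 7^{r(l)}11^{l+2}. This is why we recorded the comparisons with δ₁₁ + 2. By Lemma 5, each congruence class carries one bit, and that bit is zero unless τ(l) = 1. Level l has at most 121·7^{r(l)} classes. Levels with τ(l) = 1 have distinct values of r(l). So at most

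121(1 + 7 + ⋯ + 7^R) = O(7^R)

bits remain undetermined. This proves (4) for the data layers and completes the proof. □
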